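\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\let\Re\relax\DeclareMathOperator{\Re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Fisher--Hartwig asymptotics for group integrals with external matrices in the bulk, and multiplicative chaos in the single ring}
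\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the large-$N$ asymptotics, including the constant, of the Haar average of $\prod_{j=1}^m|\det[A_j+B_jU]|^{2\alpha_j}$ over the orthogonal, unitary and symplectic group. The exponents are arbitrary positive numbers. The deterministic matrices $A_j,B_j$ are real, complex or quaternion, respectively, and need not commute. We assume that every factor is in a non-degenerate bulk regime, and that an explicit separation parameter between any two factors is at least $N^{\delta-1}$ for some $\delta>0$. The result is a formula of Fisher--Hartwig type, with Barnes functions and an explicit pair interaction. It applies inside the ring for the single ring ensemble with any non-degenerate limiting distribution of singular values. There we also prove that powers of the characteristic polynomial converge to Gaussian multiplicative chaos in the whole subcritical range. This holds in the plane for the unitary group, and on the real axis for the other two groups.
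\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Main Results}\label{intro}

Averages of powers of determinants over compact groups connect statistical mechanics, number theory and probability. For the unitary group, the average of $\prod_j|\det[z_j-U]|^{2\alpha_j}$ with $|z_j|=1$ is a Toeplitz determinant with a singular symbol. Its behaviour for large $N$ was conjectured by Fisher and Hartwig \cite{FH} and proved by Widom \cite{Widom}, see \cite{DIK} for the history. The same asymptotics underlie the moment conjectures for the Riemann zeta function \cite{KS} and the convergence of characteristic polynomials to Gaussian multiplicative chaos \cite{Webb}.

When the numbers $z_j$ are replaced by fixed matrices, the Toeplitz structure is lost. Akemann, Ayg\"un and W\"urfel \cite{AAW} used characters to write the average of $\det[1+AU]^\alpha\det[1+U^\dagger D]^{\alpha'}$ over $U(N)$ as an $N\times N$ determinant of hypergeometric functions, and asked what can be done for the orthogonal and symplectic group. For non-integer exponents their expansion converges when the external matrices are contractions. The counterpart of a Fisher--Hartwig singularity lies in a different regime. The eigenvalues of $TU$ fill a ring \cite{FZ,GKZ}, and $|\det[z-TU]|^{2\alpha}$ is most singular for $z$ inside this ring, where $T/z$ has singular values on both sides of unity. For integer exponents there are dual integrals of fixed dimension, due to Fyodorov and Khoruzhenko \cite{FK} for one point and to Serebryakov and Simm \cite{SS} for several. The difficulty of treating fractional moments at large $N$ was already pointed out in \cite{FK}.

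For other non-Hermitian ensembles much progress has been made. A single singularity was analysed by Riemann--Hilbert methods for the complex Ginibre ensemble \cite{WW} and for truncated unitary matrices \cite{DMMS}. Several singularities, together with the convergence to multiplicative chaos, were treated by Bourgade, Dubach, Hartung and Keles for random normal matrices \cite{BDHK}, by Cipolloni and Landon for real and complex matrices with i.i.d.\ entries \cite{CL}, and by Keles and Lambert for the spherical ensemble \cite{KL}. These are the results closest to ours. They concern scalar shifts, and they rely on determinantal eigenvalues or on independent entries. For a general fixed $T$, the matrix $TU$ offers neither.

In this work we prove a Fisher--Hartwig formula in which every singularity carries its own external matrices, for the three classical compact groups at once. We integrate over the group one column at a time, as was done for the characteristic polynomial of $U$ itself in \cite{Neretin,BHNY}. With external matrices the resulting factors are dependent. We show that all but a bounded number of steps are governed by a Riccati equation for $2\times2$ matrices. The remaining steps acquire an enlarged symmetry as $N\to\infty$, which determines their joint law.

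Throughout, $\F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. We write $U_\beta(N)$ for the group of unitary $N\times N$ matrices over $\F$, that is $O(N)$, $U(N)$ or $Sp(N)$, and $dU_N$ for its Haar probability measure. For $N\times N$ matrices we put $\tau=N^{-1}\Tr$. Over $\mathbb H$, the symbol $\Tr$ stands for the real part of the trace, the determinant of a Hermitian matrix is the product of its $N$ eigenvalues, and $|\det X|^2:=\det[XX^\dagger]$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

A \emph{pair} of size $N$ is an $N\times2N$ matrix $W=(A,B)$ over $\F$. We associate with it
\begin{equation}
X:=A+BU,\qquad w(v):=\det\left[(1-v)AA^\dagger+vBB^\dagger\right],\quad 0\le v\le1 .
\end{equation}
Let $0<\delta<1/2$. The pair is called \emph{$\delta$-regular} if it has rank $N$, if $w$ attains its maximum at a point $u\in[\delta,1-\delta]$, and if
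\begin{equation}
\kappa:=-N^{-1}\partial_v^2\log w(u)\ge\delta .
\end{equation}
This is what we mean by the bulk regime. For example, when $A=1$ and $B$ is not unitary, the maximum is interior exactly if $\tau(BB^\dagger)>1$ and $\tau((BB^\dagger)^{-1})>1$. This says that $-1$ lies inside the ring of $BU$. For a regular pair we define three $N\times N$ matrices by
\begin{equation}\label{PQK}
\begin{pmatrix}P&K\\K^\dagger&Q\end{pmatrix}:=W^\dagger\left[(1-u)AA^\dagger+uBB^\dagger\right]^{-1}W .
\end{equation}
The separation of two regular pairs $W_j$ and $W_k$ is
\begin{equation}\label{Sdef}
S_{jk}:=\big|1-\tau(K_jK_k^\dagger)\big|^2-\big(\tau(P_jP_k)-1\big)\big(\tau(Q_jQ_k)-1\big).
\end{equation}
It is non-negative and vanishes for equal pairs, see Lemma~\ref{LemD}. Finally, in terms of the Barnes $G$-function we set
\begin{equation}\label{gdef}
g_1(\alpha):=\frac{2^{\frac\alpha2-\alpha^2}(2\pi)^{\alpha}G(\frac12)}{G(1+\alpha)G(\frac12+\alpha)},\quad
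g_2(\alpha):=\frac{(2\pi)^{\frac\alpha2}}{G(1+\alpha)},\quad
g_4(\alpha):=\frac{(2\pi)^{\frac\alpha2}G(\frac32)}{G(1+\frac\alpha2)G(\frac32+\frac\alpha2)} .
\end{equation}

\begin{theorem}[Fisher--Hartwig Asymptotics with External Matrices]\label{ThmFH}
Fix $\beta\in\{1,2,4\}$, $m\ge1$, $\alpha_1,\dots,\alpha_m>0$ and $0<\delta<1/2$. Let $W_j=(A_j,B_j)$ be $\delta$-regular pairs of size $N$ over $\F$, with $S_{jk}\ge N^{\delta-1}$ for all $j\neq k$. Then, as $N\to\infty$ and uniformly in the pairs,
\begin{align}
Z^{\rm FH}_N&:=\int dU_N\prod_{j=1}^m\big|\det[A_j+B_jU]\big|^{2\alpha_j}\nonumber\\
&=(1+o(1))\prod_{j=1}^m g_\beta(\alpha_j)\,w_j(u_j)^{\alpha_j}
\left(\frac N{\kappa_j}\right)^{\frac{\alpha_j}2+\frac{\alpha_j(\alpha_j-1)}\beta}
\prod_{1\le j<k\le m}S_{jk}^{-2\alpha_j\alpha_k/\beta}.\label{main}
\end{align}
\end{theorem}

The external matrices need not commute, be bounded or invertible, or have a limiting distribution. For $\beta=2$, $m=1$ and $A_1=1$, this gives the bulk asymptotics of the one-matrix Fisher--Hartwig integral of \cite{AAW} with equal exponents and mutually adjoint matrices. For $\beta=1,4$ it answers the question about the other groups for this integral, at the level of asymptotics. The choice $A_j=z_j-C$ and $B_j=-T$ gives the characteristic polynomial of a deformed model $C+TU$.

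For the single ring ensemble the assumptions can be checked in full generality. Let $T=T_N$ be deterministic matrices over $\F$. Assume that the empirical distribution $\nu_N$ of the eigenvalues of $TT^\dagger$ converges weakly to a probability measure $\nu$ on $[0,\infty)$ which is not a point mass. We take $z$ complex and $d=2$ for $\beta=2$, and $z$ real and $d=1$ for $\beta=1,4$. The open ring is
\begin{equation}
\mathcal R:=\Big\{z\in\mathbb R^d:\ \Big(\int t^{-1}d\nu(t)\Big)^{-1}<|z|^2<\int t\,d\nu(t)\Big\},
\end{equation}
where both integrals may be infinite.

\begin{corollary}[Single Ring Ensemble]\label{CorRing}
For every compact subset of $\mathcal R$ there is $\delta>0$ such that the pairs $(z,-T)$, with $z$ in this set, are $\delta$-regular for large $N$. The maximum $u=u_N(z)$ and the separation are given by
\begin{gather}
\int\frac{t-|z|^2}{(1-u)|z|^2+ut}\,d\nu_N(t)=0,\qquad S_{zz'}=|z-z'|^2\,\mathfrak m_N(z,z'),\label{ringS}\\
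\mathfrak m_N(z,z'):=\int\frac{t\,d\nu_N(t)}{\big((1-u)|z|^2+ut\big)\big((1-u')|z'|^2+u't\big)},\qquad u'=u_N(z').\nonumber
\end{gather}
The function $\mathfrak m_N$ converges locally uniformly to the smooth positive function $\mathfrak m$ defined in the same way from $\nu$. In particular, \eqref{main} holds for the average of $\prod_j|\det[z_j-TU]|^{2\alpha_j}$, uniformly for $z_j$ in compact subsets of $\mathcal R$ with $|z_j-z_k|\ge N^{\eps-1/2}$, for any fixed $\eps>0$.
\end{corollary}

Thus the points may approach each other on any polynomial scale above the eigenvalue spacing $N^{-1/2}$. For a general deterministic $T$, we are not aware of an earlier result of this kind with a non-integer exponent, even for $m=1$ and $\beta=2$.

\begin{theorem}[Multiplicative Chaos in the Single Ring]\label{ThmGMC}
Let $T$ be as above and $0<\alpha<\sqrt{\beta d/2}$. There is a centred Gaussian field $\psi$ on $\mathcal R$ with covariance
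\begin{equation}\label{cov}
\E\,\psi(z)\psi(z')=-\frac2\beta\log\big(|z-z'|^2\,\mathfrak m(z,z')\big),
\end{equation}
and, in distribution with respect to the vague topology on $\mathcal R$,
\begin{equation}
\frac{|\det[z-TU]|^{2\alpha}}{\E|\det[z-TU]|^{2\alpha}}\,d^dz\ \longrightarrow\ e^{\alpha\psi(z)-\frac{\alpha^2}2\E\psi(z)^2}\,d^dz .
\end{equation}
The right-hand side denotes the Gaussian multiplicative chaos of $\alpha\psi$.
\end{theorem}

The stated range of $\alpha$ is the entire subcritical phase \cite{Kahane,Ber}. For the unitary group it reads $2\alpha<2\sqrt2$, as for the Ginibre ensemble.

Several ideas in the proofs have precedents, besides the recursive construction of Haar measure. Fixing a universal constant through one solvable example is a strategy of \cite{BDHK,CL}. That orthogonality of small singular vectors leads to independence was found by Cipolloni, Erd\H os and Schr\"oder \cite{CES} in the setting of Dyson Brownian motion. Our Riccati equation plays the role of the flow for products of two resolvents in \cite{CES2}. The truncation used for Theorem~\ref{ThmGMC} follows Berestycki \cite{Ber}.

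Section~\ref{rec} develops the column-by-column integration. Section~\ref{proofs} contains the proofs of Theorem~\ref{ThmFH}, Corollary~\ref{CorRing} and Theorem~\ref{ThmGMC}, and Section~\ref{concl} lists open problems. Appendix~\ref{appA} shows that almost null vectors of different pairs are nearly orthogonal. Appendix~\ref{appB} treats the solvable example which fixes the constant.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Recursive Construction of Haar Measure Revisited}\label{rec}

Constants $c,C>0$ may depend on $\delta$, $m$ and the exponents, and $C_p$ in addition on $p$. We write $O_*(a)$ for a random variable whose $L^p$ norm is at most $C_pa$ for every $p$. Within one step of the recursion, this refers to the conditional law of that step. If $x,y$ are independent and uniform on the unit sphere of $\F^n$, and $H$ is a fixed $n\times n$ matrix, we have the standard estimates
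\begin{equation}\label{sphere}
x^\dagger Hx=\tau(H)+O_*(\|H\|_2/n),\qquad x^\dagger Hy=O_*(\|H\|_2/n),
\end{equation}
where the error terms have mean zero.

Let $W$ be a pair of size $n$ and rank $n$. For $0<v<1$ put $\Lambda_v=\diag(1-v,v)\otimes1_n$ and
\[
\Omega(v):=W^\dagger(W\Lambda_vW^\dagger)^{-1}W=\begin{pmatrix}P(v)&K(v)\\K(v)^\dagger&Q(v)\end{pmatrix}.
\]
For regular pairs an omitted argument means $v=u$, as in \eqref{PQK}. Replacing $W$ by $LW$, with $L$ invertible, multiplies $w$ and $|\det X|^2$ by $|\det L|^2$ and does not change $\Omega$. We can thus arrange that $AA^\dagger+BB^\dagger=1$ with $AA^\dagger$ diagonal. The polar decomposition then gives the \emph{normal form} $W=(aV_1,bV_2)$, with diagonal $a,b\ge0$ and $V_1,V_2\in U_\beta(n)$. With $h(v):=(b^2-a^2)/((1-v)a^2+vb^2)$ we find
\begin{gather}
P=V_1^\dagger(1-vh)V_1,\quad Q=V_2^\dagger(1+(1-v)h)V_2,\quad K=V_1^\dagger\frac{ab}{(1-v)a^2+vb^2}V_2,\label{nf}\\
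\Tr h=\partial_v\log w,\quad \Tr h^2=-\partial_v^2\log w,\quad
\Tr KK^\dagger=n+(1-2v)\Tr h-v(1-v)\Tr h^2 .\label{traces}
\end{gather}
Both $h$ and $\Omega$, and all their $v$-derivatives, are bounded in norm on compact subsets of $(0,1)$, uniformly in $W$. For a regular pair let $\chi:=u(1-u)\kappa$. At $v=u$ we have $\tau(h)=0$ and $\tau(h^2)=\kappa$, hence
\begin{equation}\label{atu}
\tau(P)=\tau(Q)=1,\quad \tau\big((P-1)^2\big)=u^2\kappa,\quad \tau\big((Q-1)^2\big)=(1-u)^2\kappa,\quad\tau(KK^\dagger)=1-\chi .
\end{equation}
We call a regular pair \emph{normalised} if it is in normal form with $(1-u)a^2+ub^2=1$. Then $w(u)=1$, $\Omega=W^\dagger W$ and $\|W\|\le C$.

For two regular pairs and $0\le\eta\le1$ define
\begin{equation}
Y_{jk}:=\begin{pmatrix}\tau(K_j^\dagger K_k)&\tau(Q_jQ_k)-1\\ \tau(P_jP_k)-1&\tau(K_jK_k^\dagger)\end{pmatrix},\qquad
D_{jk}(\eta):=\det\left[1-(1-\eta)Y_{jk}\right].
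\end{equation}

\begin{lemma}[Pair Interaction]\label{LemD}
For $\delta$-regular pairs we have $D_{jk}(0)=S_{jk}\ge0$ and
\begin{equation}\label{Dbound}
c(S_{jk}+\eta)\le D_{jk}(\eta)\le C(S_{jk}+\eta),\qquad D_{jj}(\eta)=\eta\big(2\chi_j+(1-2\chi_j)\eta\big).
\end{equation}
\end{lemma}
\begin{proof}
The trace and determinant of $Y_{jk}$ are real. By \eqref{atu} and Cauchy--Schwarz, its eigenvalues satisfy
$|\lambda|\le\sqrt{(1-\chi_j)(1-\chi_k)}+\sqrt{\chi_j\chi_k}\le1$. Hence $D_{jk}(\eta)=\prod_\lambda|1-(1-\eta)\lambda|$, and each factor is comparable to $|1-\lambda|+\eta$. Since $\Tr Y_{jk}\le2-c$, one eigenvalue has $|1-\lambda|\ge c$. This gives the bounds. The eigenvalues of $Y_{jj}$ are $1$ and $1-2\chi_j$.
\end{proof}

We now remove one column. Let $x,y\in\F^n$ be unit vectors and $\xi:=Ax+By$. The \emph{reduced pair} $W'$ of size $n-1$ is the compression of $W$ to a map $x^\perp\oplus y^\perp\to\xi^\perp$, with one row multiplied by $\|\xi\|$. If $\xi=0$ we put $W'=0$. For $n=1$ the reduced pair is just the number $w'=|\det X'|^2=\|\xi\|^2$. If $Ux=y$ and $U':x^\perp\to y^\perp$ is the restriction of $U$, block triangularity gives
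\begin{equation}\label{detred}
|\det[A+BU]|=|\det[A'+B'U']| .
\end{equation}
In this section a prime always refers to the reduced pair.

\begin{lemma}[Reduction Formulae]\label{LemRed}
Let $W$ have rank $n$. Put $e=(e_1,e_2)=\left(\begin{smallmatrix}x&0\\0&y\end{smallmatrix}\right)$, $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\Theta=e^\dagger\Omega e-1+\sigma$. For all $v\in(0,1)$,
\begin{equation}\label{wred}
w'=w\,\vartheta,\qquad\vartheta:=|1+x^\dagger Ky|^2-(x^\dagger Px-1)(y^\dagger Qy-1),
\end{equation}
and wherever $\vartheta\ne0$,
\begin{equation}\label{Omred}
\Omega'=(1-ee^\dagger)\big(\Omega-\Omega e\,\Theta^{-1}e^\dagger\Omega\big)(1-ee^\dagger).
\end{equation}
\end{lemma}
\begin{proof}
Under $W\to LW$, the reduced pair is multiplied from the left by a matrix with the same $|\det|$ as $L$. For fixed $v$ we may therefore assume $W\Lambda_vW^\dagger=1$. If $\xi=0$, both sides of \eqref{wred} vanish. Otherwise let $\pi$ project onto $\xi^\perp$ and put $f=Ax$, so that $\pi By=-\pi f$. Before the rescaling of one row we then have
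$W'\Lambda_vW'^\dagger=\pi(1-ff^\dagger)\pi$. Thus $w'=\|\xi\|^2(1-\|f\|^2)+|\xi^\dagger f|^2$, which expands to $\vartheta$.

Let $H=1-We\,\Theta^{-1}e^\dagger W^\dagger$. From $HWe=-We\,\Theta^{-1}(1-\sigma)$ we get $H\xi=0$ and $Hf=-We\,\Theta^{-1}(1,-1)^T$. Since $e^\dagger W^\dagger\pi=(1,-1)^Tf^\dagger\pi$, it follows that $H(1-ff^\dagger)\pi=\pi$. So $H$ is the inverse of $\pi(1-ff^\dagger)\pi$ on $\xi^\perp$, extended by zero, and \eqref{Omred} follows.
\end{proof}

From now on $x$ and $y$ are independent and uniform. For $\beta=2$ the identity \eqref{Mdef} below is due to Fyodorov and Khoruzhenko \cite{FK}.

\begin{lemma}[Second Moment]\label{LemM}
For every pair of size $n$,
\begin{equation}\label{Mdef}
M(W):=(n+1)\int_0^1w(v)\,dv=\int dU_n\,|\det[A+BU]|^2 .
\end{equation}
If $W$ has rank $n$, then $\Delta:=M(W')/M(W)-1$ has mean zero and is $O_*(n^{-1/2})$, with constants independent of $W$. If $W$ is $\delta$-regular, then
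\begin{equation}\label{Delta}
\Delta=2\Re(x^\dagger Ky)+O_*(1/n),\qquad M(W)=(1+o(1))\,w(u)\sqrt{2\pi n/\kappa}.
\end{equation}
\end{lemma}
\begin{proof}
For rank less than $n$ both sides of \eqref{Mdef} vanish. Otherwise let $\langle\cdot\rangle$ be the average over $v\in(0,1)$ with density proportional to $w$. By \eqref{nf} and \eqref{wred},
\[
1+\Delta=\frac n{n+1}\Big\langle|1+x^\dagger Ky|^2+v(1-v)\,(x^\dagger V_1^\dagger hV_1x)(y^\dagger V_2^\dagger hV_2y)\Big\rangle .
\]
By \eqref{traces} we have $\Tr KK^\dagger+v(1-v)(\Tr h)^2=n+w^{-1}\partial_v(v(1-v)\partial_vw)$, and $v(1-v)\Tr h^2\le n+(1-2v)w^{-1}\partial_vw$. Integration gives
\[
\big\langle\Tr KK^\dagger+v(1-v)(\Tr h)^2\big\rangle=n,\qquad\big\langle v(1-v)\Tr h^2\big\rangle\le n+2 .
\]
The first identity shows that $\E(1+\Delta)=\frac n{n+1}(1+\frac1n)=1$. Together with \eqref{detred} this proves \eqref{Mdef} by induction on $n$. By \eqref{sphere} and Minkowski's inequality, the two relations also give $\Delta=2\Re(x^\dagger\langle K\rangle y)+O_*(1/n)$ and $\|\langle K\rangle\|_2\le\sqrt n$. Hence $\Delta=O_*(n^{-1/2})$.

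For a regular pair, $w(v)/w(u)=\det[1+(v-u)h(u)]$. This is at most $e^{-cn(v-u)^2}$ on $[0,1]$, and equals $\exp(-n\kappa(v-u)^2/2+O(n|v-u|^3))$ near $u$. Laplace's method gives the formula for $M$. Moreover, \eqref{nf} implies $\|K(v)-K(u)\|_2\le C\sqrt n\,|v-u|/\sqrt{v(1-v)}$. Thus $\|\langle K\rangle-K(u)\|_2\le C$, which completes \eqref{Delta}.
\end{proof}

We call a random variable $\zeta$ \emph{small} if $\zeta=O_*(n^{-3/2})$ and $\E\zeta=O(n^{-2})$. The same letter is used for different small variables, including matrix-valued ones.

\begin{lemma}[Riccati Equation]\label{LemRic}
Let $W_1,\dots,W_m$ be $\delta$-regular pairs of size $n\ge C$, all reduced with the same $x,y$. Let $\cT$ be the event that $\|e^\dagger\Omega_je-1\|\le1/4$ for all $j$. Then $\Prob(\cT^c)\le C_pn^{-p}$ for all $p$. On $\cT$ each $w_j'$ has a non-degenerate interior maximum, and
\begin{equation}\label{ric}
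u_j'=u_j+\zeta,\qquad Y_{jk}'=Y_{jk}+\frac1n\big(Y_{jk}^2-Y_{jk}\big)+\zeta .
\end{equation}
\end{lemma}
\begin{proof}
Let $H$ be a bounded $2n\times2n$ matrix. By \eqref{sphere}, $e^\dagger He$ equals its mean $\diag(\tau(H^{11}),\tau(H^{22}))$ up to $O_*(n^{-1/2})$. For $H=\Omega_j$ the mean is $1$, which gives the bound on $\Prob(\cT^c)$. Taylor's formula gives the following rule. Suppose that $\Psi$ is a function of finitely many matrices $e^\dagger He$, bounded together with two derivatives under the constraints defining $\cT$. Let $\bar\Psi$ be its value at the means. Then $n^{-1}(\Psi-\bar\Psi)1_{\cT}$ is small.

On $\cT$, and for $|v-u_j|\le c$, both $\log\vartheta_j$ and $\Theta_j^{-1}$ are bounded with their derivatives. By \eqref{wred}, the concave function $\log w_j'$ therefore has a non-degenerate maximum at
\[
u_j'=u_j+(n\kappa_j)^{-1}\partial_v\log\vartheta_j(u_j)+O(n^{-2}).
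\]
At the means, $e^\dagger\Omega_je=1$ and $e^\dagger\partial_v\Omega_je$ is diagonal, so $\partial_v\vartheta_j$ vanishes. Thus $u_j'-u_j$ is small, and it is $O(1/n)$ on $\cT$.

Let $\Pi_1,\Pi_2$ project onto the two summands of $\F^n\oplus\F^n$, and let $\Sigma^{rs}=n^{-1}\Tr[\Omega_j\Pi_s\Omega_k\Pi_r]$. Then $Y_{jk}=\sigma(\Sigma-1)$. Evaluating $\Omega_j',\Omega_k'$ at $u_j,u_k$ instead of $u_j',u_k'$ changes $\Sigma'$ by a small variable, because $\Sigma'-\Sigma$ is $O(1/n)$ together with its derivatives in the two arguments. With this choice of arguments and $\hat\Omega=\Omega-\Omega e\Theta^{-1}e^\dagger\Omega$, equation \eqref{Omred} gives
\[
(n-1)\Sigma'^{rs}=\Tr\big[\hat\Omega_j(\Pi_s-e_se_s^\dagger)\hat\Omega_k(\Pi_r-e_re_r^\dagger)\big]=:n\Sigma^{rs}+\Psi^{rs},
\]
where $\Psi$ is covered by the rule above. At the means we have $\Theta=\sigma$, $\hat\Omega e=\Omega e(1-\sigma)$, $e^\dagger\hat\Omega e=1-\sigma$, and
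\[
e^\dagger\Omega_j\Pi_s\Omega_ke=\diag(\Sigma^{1s},\Sigma^{2s}),\qquad
e^\dagger\Omega_k\Pi_r\Omega_je=\diag(\Sigma^{r1},\Sigma^{r2}).
\]
In $\Tr[\hat\Omega_j\Pi_s\hat\Omega_k\Pi_r]$, the terms with one factor $\sigma$ vanish, and the term with two factors gives $(\Sigma\sigma\Sigma)^{rs}$. The terms containing only $e_se_s^\dagger$, only $e_re_r^\dagger$, or both, give $-\Sigma^{r1}-\Sigma^{r2}$, $-\Sigma^{1s}-\Sigma^{2s}$ and $1$, respectively. Hence
\[
\Sigma+\bar\Psi=\Sigma+\Sigma\sigma\Sigma-\Sigma(1+\sigma)-(1+\sigma)\Sigma+1+\sigma=(\Sigma-1)\sigma(\Sigma-1)-(\Sigma-1).
\]
Since $\Sigma'=\Sigma+(\Sigma+\Psi)/(n-1)$, multiplication by $\sigma$ proves \eqref{ric}.
\end{proof}

We now iterate. Let $x_1,\dots,x_N$ be a Haar distributed orthonormal basis, independent of $U$. Let $\cF_n$ be generated by $(x_i,Ux_i)$ for $i>n$, so that information grows as $n$ decreases from $N$ to $0$. Successive reduction gives $\cF_n$-measurable pairs $W_{j,n}$ of size $n$, and we mark their data by an additional index $n$. Given $\cF_n$, the remaining part of $U$ is Haar distributed, and $x_n,Ux_n$ are independent uniform unit vectors in the remaining spaces. By Lemma~\ref{LemM},
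\begin{equation}
M(W_{j,n})=\E\big[|\det X_j|^2\,\big|\,\cF_n\big].\qquad\text{We set}\qquad\Phi_n:=\prod_{j=1}^mM(W_{j,n})^{\alpha_j}.
\end{equation}
Then $\Phi_N$ is known and $Z_N^{\rm FH}=\E\Phi_0$. Put $\alpha_{jk}=\alpha_j\alpha_k$ for $j\ne k$ and $\alpha_{jj}=\alpha_j(\alpha_j-1)$. Whenever $\Phi_n\ne0$, Taylor's formula and Lemma~\ref{LemM} give
\begin{equation}\label{taylor}
\frac{\Phi_{n-1}}{\Phi_n}=1+\sum_j\alpha_j\Delta_j+\frac12\sum_{j,k}\alpha_{jk}\Delta_j\Delta_k+O_*(n^{-3/2}).
\end{equation}
The conditional mean of \eqref{taylor} is at most $1+C/n$. Applying this to the exponents $p\alpha_j$, we obtain for arbitrary pairs the a priori bound
\begin{equation}\label{apriori}
\E[\Phi_n^p\,|\,\cF_i]\le(i+1)^{C_p}\,\Phi_i^p,\qquad 0\le n\le i\le N .
\end{equation}

\begin{proposition}[Integration down to Size $n$]\label{PropFlow}
Let the pairs be as in Theorem~\ref{ThmFH}, and let $\alpha_j\ge0$. There are constants $n_0,\delta'>0$ and events $\cA_n\in\cF_n$ such that the following holds for $n_0\le n\le N$, with $\eta=n/N$ and $\eps_n=n^{-\delta/4}$.

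(i) On $\cA_n$ the pairs $W_{j,n}$ are $\delta'$-regular, $u_{j,n}=u_j+O(\eps_n)$, and
\[
\chi_{j,n}=\frac{\eta\chi_j}{D_{jj}(\eta)}+O(\eps_n),\qquad
S_{jk,n}=\frac{S_{jk}}{D_{jk}(\eta)}+O(\eps_n),\qquad
\|Y_{jk,n}\|\le\frac{C\eta}{D_{jk}(\eta)}+C\eps_n .
\]

(ii) With $\cZ_n:=\Phi_N\prod_{j,k=1}^mD_{jk}(\eta)^{-\alpha_{jk}/\beta}$ we have, for every $p$,
\[
\E\Phi_n=(1+O(\eps_n))\,\cZ_n,\qquad\E[\Phi_n;\cA_n^c]\le C_pn^{-p}\cZ_n,\qquad\Prob(\cA_n^c)\le C_pn^{-p}.
\]
\end{proposition}
\begin{proof}
We drop the indices $j,k$ and introduce
\[
I^{(0)}=\det[1-Y],\qquad I^{(1)}=Y-(\det Y)1_2,\qquad I^{(2)}=\det Y,\qquad
\cE_n=\exp\Big(-\sum_{i=n+1}^N\frac{\Tr Y_i}i\Big).
\]
They satisfy
\begin{equation}\label{sumrule}
I^{(0)}+\Tr I^{(1)}+I^{(2)}=1,\qquad D(\eta)=I_N^{(0)}+\eta\Tr I_N^{(1)}+\eta^2I_N^{(2)} .
\end{equation}
By Cayley--Hamilton, the derivative of $I^{(l)}$ in the direction $Y^2-Y$ is $(\Tr Y-l)I^{(l)}$. Whenever \eqref{ric} applies to the step from $i$ to $i-1$, we therefore have
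\begin{equation}\label{linear}
\cE_{i-1}I^{(l)}_{i-1}=\Big(\frac{i-1}i\Big)^l\cE_iI_i^{(l)}+\cE_i\zeta_i,\qquad l=0,1,2.
\end{equation}

Let $\cT_i$ be the event $\cT$ for this step, and let $\cA_N$ be the whole space. Define $\cA_n$ as the part of $\cA_{n+1}\cap\cT_{n+1}$ on which, for all $j,k,l$,
\begin{equation}\label{Adef}
|u_{j,n}-u_j|\le\eps_n,\qquad\big\|\cE_nI_n^{(l)}-\eta^lI_N^{(l)}\big\|\le\eps_nD(\eta).
\end{equation}
By \eqref{sumrule}, on $\cA_n$ we have
\begin{equation}\label{ED}
\cE_n=(1+O(\eps_n))D(\eta),\qquad I_n^{(l)}=\eta^lI_N^{(l)}/D(\eta)+O(\eps_n).
\end{equation}
Now $S=I^{(0)}$, $Y=I^{(1)}+I^{(2)}1_2$, and $\Tr I^{(1)}=2\chi_j$ for $j=k$. This gives the formulae in (i). Regularity follows for $n\ge n_0$ because $\eta\chi_j/D_{jj}(\eta)\ge\min(\chi_j,1/2)$. In particular, Lemma~\ref{LemRic} applies to the next step.

Let $\tilde\Prob$ be any probability measure under which the step from $i$ to $i-1$ has conditional density $1+O_*(i^{-1/2})$ with respect to $\Prob$. We claim that
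\begin{equation}\label{stab}
\tilde\Prob(\cA_{n+1}\setminus\cA_n)\le C_pn^{-p}.
\end{equation}
By Cauchy--Schwarz, small variables remain small under $\tilde\Prob$, and $\cT_{n+1}$ still fails with probability at most $C_pn^{-p}$. On $\cA_{n+1}\cap\cT_{n+1}$, equation \eqref{linear} gives
\[
\cE_nI_n^{(l)}-\eta^lI_N^{(l)}=\sum_{i=n+1}^N\Big(\frac n{i-1}\Big)^l\cE_i1_{\cA_i}\,\zeta_i,\qquad\text{where}\quad\cE_i1_{\cA_i}\le C(S+i/N).
\]
We split $\zeta_i$ into its conditional mean and a martingale difference, and use Burkholder's inequality. For $l=1,2$ the coefficients are at most $CD(\eta)$, so the sum has $L^p$ norm at most $C_pD(\eta)/n$. For $l=0$ and $j\ne k$ its norm is at most
\[
C_p\big(S/n+N^{-1}\log N\big)\le C_p\,n^{-\delta/2}D(\eta),
\]
by the assumption $S\ge N^{\delta-1}$. For $j=k$ the quantity $I^{(0)}$ vanishes identically. In the same way $u_{j,n}-u_j$ has norm at most $C_p/n$. Markov's inequality now proves \eqref{stab}.

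We turn to (ii). We have $\E[2\Re(x^\dagger K_jy)\,2\Re(x^\dagger K_ky)]=\frac2{\beta n}\Tr Y_{jk}$ in dimension $n$. Hence \eqref{Delta} and \eqref{taylor} give, on $\cA_i$,
\[
\omega_i:=\E\Big[\frac{\Phi_{i-1}}{\Phi_i}\Big|\cF_i\Big]=\exp\Big(\frac1{\beta i}\sum_{j,k}\alpha_{jk}\Tr Y_{jk,i}+O(i^{-3/2})\Big).
\]
By \eqref{ED}, $\Phi_N\,\omega_N\cdots\omega_{n+1}=(1+O(\eps_n))\cZ_n$ on $\cA_n$. Let $\tilde\Prob_n$ have the step density $\Phi_{i-1}/(\omega_i\Phi_i)$ on $\cA_i$ for $i>n$, and step density $1$ otherwise. Then \eqref{stab} applies to $\tilde\Prob_n$, and for every $\cF_n$-measurable $H\ge0$,
\begin{equation}\label{tilt}
\E[\Phi_nH;\cA_n]=(1+O(\eps_n))\,\cZ_n\,\tilde\E_n[H;\cA_n].
\end{equation}
Taking $H=1$ and summing \eqref{stab}, we get $\E[\Phi_n;\cA_n]=(1+O(\eps_n))\cZ_n$. For $i>n$ we use conditional Cauchy--Schwarz and \eqref{apriori}, and then \eqref{tilt} at level $i$:
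\[
\E[\Phi_n;\cA_i\setminus\cA_{i-1}]\le i^C\,\E\big[\Phi_i\,\Prob(\cA_{i-1}^c|\cF_i)^{1/2};\cA_i\big]
\le Ci^C\cZ_i\,\tilde\Prob_i(\cA_i\setminus\cA_{i-1})^{1/2}.
\]
By \eqref{Dbound} we have $\cZ_i\le Ci^C\cZ_n$. So \eqref{stab} bounds the last expression by $C_pi^{-p}\cZ_n$ for every $p$, and we sum over $i>n$. The bound on $\Prob(\cA_n^c)$ is \eqref{stab} for $\tilde\Prob=\Prob$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Main Results}\label{proofs}

The results are proved in the order in which they were stated. An event holds with \emph{overwhelming probability} if it fails with probability $O(N^{-p})$ for every $p$.

\subsection{Proof of Theorem~\ref{ThmFH}}

Proposition~\ref{PropFlow} evaluates $\E\Phi_n$ for large fixed $n$. The last $n$ steps are not perturbative. We first treat them under the stronger assumption that $Y_{jk}\to0$. Define
\begin{equation}
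c_n(\alpha,u):=\frac{\E|\det[A+B]|^{2\alpha}}{\E\,M(A,B)^\alpha},
\end{equation}
where $(A/\sqrt{1-u},B/\sqrt u)$ consists of the first $n$ rows of a Haar element of $U_\beta(2n)$. This is a positive continuous function of $u\in(0,1)$, and its value will not be needed.

\begin{proposition}[Decoupling of the Last Steps]\label{PropLast}
Let $n\ge C$ be even and fixed. For every sequence of $\delta$-regular pairs $W_1,\dots,W_m$ of size $N\to\infty$ with $Y_{jk}\to0$ for $j\ne k$,
\[
\limsup_{N\to\infty}\left|\frac{\E\Phi_0}{\E\Phi_n\prod_jc_n(\alpha_j,u_j)}-1\right|\le\frac Cn .
\]
\end{proposition}
\begin{proof}
We normalise the pairs, pass to subsequences freely, and assume $u_j\to\bar u_j$.

\emph{Step 1: a limiting measure.} Let $E=(x_1,\dots,x_n)$. We write the reduced pairs in the bases $E$ and $UE$, so that $\Phi_0=\prod_j|\det[A_{j,n}+B_{j,n}]|^{2\alpha_j}$. For a pair of size $n$ put
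\[
[W]_j:=\det\left[AA^\dagger/(1-\bar u_j)+BB^\dagger/\bar u_j\right].
\]
Let $\mathrm{Gr}$ be the compact Grassmannian of row spaces of pairs of size and rank $n$. Let $\cL_N$ be the law on $\mathrm{Gr}^m$ of $(W_{j,n})_j$ under the probability measure proportional to $\prod_j[W_{j,n}]_j^{\alpha_j}d\Prob$. We may assume that $\cL_N$ converges weakly to some $\cL$. The functions
\[
f_0=\prod_j\Big(\frac{|\det[A_j+B_j]|^2}{[W_j]_j}\Big)^{\alpha_j},\qquad
f_n=\prod_j\Big(\frac{M(W_j)}{[W_j]_j}\Big)^{\alpha_j}>0
\]
are continuous on $\mathrm{Gr}^m$, and
\begin{equation}\label{ratio}
\E\Phi_0/\E\Phi_n=\cL_N(f_0)/\cL_N(f_n)\longrightarrow\cL(f_0)/\cL(f_n).
\end{equation}

Let $U^0_\beta(n)$ be the identity component of $U_\beta(n)$. The substitution $U\to U(1+E(V-1)E^\dagger)$ shows that $\cL_N$, and hence $\cL$, is invariant under
\begin{equation}\label{sym1}
(A_j,B_j)_{j}\longmapsto(A_j,B_jV)_{j},\qquad V\in U^0_\beta(n).
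\end{equation}
Let $\mathcal O$ be the union of those orbits of \eqref{sym1} on which $f_0$ is not identically zero. On each such orbit $f_0>0$ almost everywhere, because $|\det[A+BV]|^2$ is real analytic in $V$. By Fubini, the restriction $\cL^+$ of $\cL$ to $\{f_0>0\}$ equals the restriction to $\mathcal O$. It is therefore invariant under \eqref{sym1}, too.

All tuples of regular pairs belong to $\mathcal O$. Indeed, in normal form $\det[a+b]\ne0$. Since $\kappa>0$, we have $a_i\ne b_i$ for some $i$, so the determinant remains non-zero when the sign of $b_i$ is reversed. This covers both components of $O(n)$. The $\delta'$-regular tuples form a closed subset of $\mathrm{Gr}^m$, and thus Proposition~\ref{PropFlow} gives
\begin{equation}\label{mass}
\cL^+(f_n)\ge(1-C/n)\,\cL(f_n).
\end{equation}
In particular $\cL(f_0)>0$. By \eqref{ratio} and Proposition~\ref{PropFlow}, $\E\Phi_0\ge N^{-C}$ for large $N$.

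\emph{Step 2: the resolvents.} Let $\Q$ be the probability measure proportional to $\Phi_0\,d\Prob$. By \eqref{apriori} and Cauchy--Schwarz, events of overwhelming probability have $\Q$-probability tending to one. Since $\alpha_j>0$, the bound \eqref{apriori} for the other factors also gives
\begin{equation}\label{detlow}
\Q\big(|\det X_j|^2\le e^{-N^\eps}\big)\le N^Ce^{-\alpha_jN^\eps}\to0\qquad\text{for every }\eps>0 .
\end{equation}
Under $\Q$ all $X_j$ are invertible, and $E$ is still uniform and independent of $U$. Put $R_j:=X_j^{-1}B_jU$. As $X_j^{-1}W_j=(1-R_j,R_jU^\dagger)$, the reduced pair $W_{j,n}$ has the row space of $(1-E^\dagger R_jE,\,E^\dagger R_jE)$. The $\Q$-law of these row spaces tends to $f_0\cL/\cL(f_0)$, which is carried by the open chart $\{f_0>0\}$. So the matrices $E^\dagger R_jE$ converge jointly in law.

We realise $E$ as $F(F^\dagger F)^{-1/2}$, where $F$ is an $N\times n$ Gaussian matrix over $\F$, independent of $U$, with entries of variance $1/N$. Since $F^\dagger F\to1$, the matrices $F^\dagger R_jF$ have the same limit law. Given $U$, an off-diagonal entry of $F^\dagger R_jF$ exceeds $c\|R_j\|_2/N$ in modulus with probability at least $c$, by the Paley--Zygmund inequality. Hence $\|R_j\|_2/N$ is tight under $\Q$.

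We now apply Proposition~\ref{PropRes} from Appendix~\ref{appA}. With $\Q$-probability tending to one,
\begin{equation}\label{split}
R_j=L_j\,\Xi_j\,\hat L_j^\dagger+R_j^\circ,\qquad\|R^\circ_j\|_2\le N^{-1/50}(\|R_j\|_2+N),
\end{equation}
where the $2m$ isometries $L_j,\hat L_j$ have mutually orthogonal ranges. The first summand has zero trace and zero square. Therefore $\tau(R_j^\circ)=\tau(R_j)$, and $N^{1/50-2}\|R_j^2\|_1$ is tight.

\emph{Step 3: $\tau(R_j)\to\bar u_j$ in $\Q$-probability.} We drop the index $j$. Let $|s|=N^{1/200}$, with $s$ real unless $\beta=2$. The squared moduli of the eigenvalues of $R$ sum to at most $\|R^2\|_1$ by Weyl's inequality (for $\beta=4$ we use the complex representation). Expanding the logarithm gives, in $\Q$-probability,
\begin{equation}\label{shift}
\log\frac{|\det[A+(1+s/N)BU]|^2}{|\det X|^2}=\log|\det[1+sR/N]|^2=2\Re(s\,\tau(R))+o(1).
\end{equation}
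Put $\theta=|1+s/N|^2-1$ and $h=h(u)$. We use $\log(1+t)\le t-ct^2$ for $-1<t\le C$, together with $\tau(h)=0$, $\tau(h^2)\ge\delta$ and $\tau(b^2)=1$. For all $v\in[0,1]$ this gives
\[
N^{-1}\log\det\left[1+(v-u)h+v\theta b^2\right]\le v\theta-c(v-u)^2+C\theta^2\le u\theta+C\theta^2 .
\]
By \eqref{Mdef}, the numerator in \eqref{shift} thus has $\Prob$-expectation at most $CNe^{2u\Re s}$. With overwhelming probability it is at most $\exp(2u\Re s+N^{1/400})$. Combining this with \eqref{detlow} and \eqref{shift}, we find $\Re(s(\tau(R)-u))\le2N^{1/400}$ with $\Q$-probability tending to one. The claim follows from the choices $s=\pm|s|$, together with $s=\pm\mathrm i|s|$ for $\beta=2$.

\emph{Step 4: the enlarged symmetry.} Given $U$, the matrix $F^\dagger R_j^\circ F$ has mean $\tau(R_j^\circ)1_n$, and its entries have variance $O(\|R_j^\circ\|_2^2/N^2)$. Steps 2 and 3 give, in $\Q$-probability,
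\[
F^\dagger R_jF=\bar u_j1_n+(L_j^\dagger F)^\dagger\,\Xi_j\,(\hat L_j^\dagger F)+o(1).
\]
Given $U$, the $2m$ Gaussian matrices $L_j^\dagger F$ and $\hat L_j^\dagger F$ are independent. So the limit law is invariant under $R\mapsto\bar u_j+(R-\bar u_j)V$ with $V\in U_\beta(n)$, applied to the $j$-th component \emph{alone}.

On the $j$-th Grassmannian we write $u=\bar u_j$ and use the coordinates $(A/\sqrt{1-u},B/\sqrt u)$. The map just found is then right multiplication by
\begin{equation}\label{sym2}
O\begin{pmatrix}1&0\\0&V\end{pmatrix}O^{-1}\in U_\beta(2n),\qquad
O=\begin{pmatrix}\sqrt{1-u}&-\sqrt u\\ \sqrt u&\sqrt{1-u}\end{pmatrix}.
\end{equation}
It preserves $A+B$ and $[W]_j$, hence $f_0$. Since it preserves $f_0\cL$, it preserves $\cL^+$.

Consider the Lie algebra of the closed subgroup of $U_\beta(2n)^m$ that preserves $\cL^+$. By \eqref{sym2} it contains, in each factor separately, the matrices
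\[
\begin{pmatrix}uH&-\sqrt{u(1-u)}\,H\\-\sqrt{u(1-u)}\,H&(1-u)H\end{pmatrix},\qquad H=-H^\dagger .
\]
By \eqref{sym1} it is stable under conjugation with $\diag(1,V)$ for $V\in U^0_\beta(n)$. Since $n$ is even, we can choose $H$ invertible and $V=-1$, which isolates the off-diagonal blocks. The real span of $U_\beta^0(n)$ is $\F^{n\times n}$ for $n\ge3$. So the Lie algebra contains every off-diagonal anti-Hermitian block matrix, in each factor separately. The exponentials of these matrices move the row space of $(1,0)$ to any point of $\mathrm{Gr}$.

Thus $\cL^+$ is invariant under a compact group acting transitively on $\mathrm{Gr}^m$. It is therefore a multiple of the product of the uniform measures, and $\cL(f_0)=\cL^+(f_0)=\cL^+(f_n)\prod_jc_n(\alpha_j,\bar u_j)$. The proposition follows from \eqref{ratio} and \eqref{mass}.
\end{proof}

We can now prove the theorem. Let $N_1=\lfloor N^{\delta/2}\rfloor$. By Proposition~\ref{PropFlow}(i), on $\cA_{N_1}$ the reduced pairs are $\delta'$-regular, $u_{j,N_1}-u_j\to0$, and $Y_{jk,N_1}\to0$ for $j\ne k$, all uniformly. Proposition~\ref{PropLast} holds along every sequence, so it applies uniformly to the conditional expectations given $\cF_{N_1}$. The event $\cA_{N_1}^c$ contributes $O(N^{-p}\Phi_N)$ to $\E\Phi_0$ and $\E\Phi_n$ by \eqref{apriori}, whereas $\cZ_n\ge N^{-C}\Phi_N$. With Proposition~\ref{PropFlow}(ii) we obtain, for fixed large even $n$ and $N\to\infty$,
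\[
Z_N^{\rm FH}=\big(1+O(\eps_n)+o(1)\big)\,\cZ_n\prod_jc_n(\alpha_j,u_j).
\]
In this limit $D_{jk}(n/N)\sim S_{jk}$ for $j\ne k$ and $D_{jj}(n/N)\sim2u_j(1-u_j)\kappa_jn/N$, while $\Phi_N$ is given by \eqref{Delta}. Denote the product on the right of \eqref{main} by $Z_N^{\rm as}$. We have shown that
\begin{equation}\label{almost}
Z_N^{\rm FH}/Z_N^{\rm as}=\big(1+O(\eps_n)+o(1)\big)\prod_j\tilde c_n(\alpha_j,u_j),
\end{equation}
where $\tilde c_n(\alpha,u)$ is continuous in $u$ and depends neither on $m$ nor on the pairs.

Now apply \eqref{almost} with $m=1$ to the pairs of Lemma~\ref{LemTrunc}, with any limit $u\in[\delta,1-\delta]$. For these the left-hand side tends to one. Hence $\tilde c_n(\alpha,u)=1+O(n^{-c})$, uniformly in $u\in[\delta,1-\delta]$. Inserting this into \eqref{almost} and letting $n\to\infty$ proves Theorem~\ref{ThmFH}.\qed

\subsection{Proof of Corollary~\ref{CorRing} and consistency checks}

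For $W=(z,-T)$, the integral in \eqref{ringS} with $v$ in place of $u$ equals $N^{-1}\partial_v\log w(v)$. For $0<v<1$ and $z\ne0$, this integrand and those for $\kappa$, $Y$ and $\mathfrak m_N$ are bounded and continuous in $t$. They are smooth in the parameters, with locally uniform bounds. Therefore all these integrals converge locally uniformly as $\nu_N\to\nu$.

The limit of $N^{-1}\partial_v\log w$ has a strictly negative derivative, because $\nu$ is not a point mass. Its boundary values are $|z|^{-2}\int t\,d\nu-1>0$ at $v=0$ and $1-|z|^2\int t^{-1}d\nu<0$ at $v=1$. So it has a unique zero, which depends smoothly on $z\in\mathcal R$. This gives the regularity and the convergence statements.

It remains to compute $S_{zz'}$. In the singular bases of $T$ the matrices $P,Q,K$ are diagonal, with entries $|z|^2$, $t$ and $-\bar z\sqrt t$, each divided by $(1-u)|z|^2+ut$. From $(1-u)P+uQ=1$ in these bases and \eqref{atu} we obtain
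\[
\tau(P_zP_{z'})-1=\frac u{1-u}\big(1-|z'|^2\mathfrak m_N\big),\qquad
\tau(Q_zQ_{z'})-1=\frac{1-u}u\big(1-|z|^2\mathfrak m_N\big).
\]
Since $\tau(K_zK_{z'}^\dagger)=\bar zz'\mathfrak m_N$, the definition \eqref{Sdef} gives $S_{zz'}=|z-z'|^2\mathfrak m_N$.\qed

\medskip
We compare with two known cases for $\beta=2$ and $m=1$. First, for an integer $\alpha=p$, the formula of \cite[Theorem~1]{FK} states that $Z_N^{\rm FH}$ is proportional to $\int_{[0,1]^p}\prod_{i<l}(v_i-v_l)^2\prod_iw(v_i)\,dv_i$. The constant is fixed by the case $w(v)=(1-v)^N$. Laplace's method leads to a ratio of a Gaussian and a Laguerre Selberg integral. It gives $w(u)^p(N/\kappa)^{p^2/2}(2\pi)^{p/2}/G(1+p)$, in agreement with \eqref{main}.

Second, let $T$ be a projection of rank $l=\mu N$, and let $0<|z|^2<\mu$. Then $1-u=(1-\mu)/(1-|z|^2)$ and $\kappa=(1-|z|^2)^2/(\mu(1-\mu))$. For the $l\times l$ truncation $U_{l\times l}$ of $U$ we obtain
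\[
\E|\det[z-U_{l\times l}]|^{2\alpha}\sim\frac{(2\pi)^{\alpha/2}}{G(1+\alpha)}\,\mu^{\alpha l}
\Big(\frac{1-\mu}{1-|z|^2}\Big)^{\alpha(N-l)}\Big(\frac{l(1-\mu)}{(1-|z|^2)^2}\Big)^{\alpha^2/2}.
\]
This is the case treated in \cite{DMMS} by Riemann--Hilbert analysis.

\subsection{Proof of Theorem~\ref{ThmGMC}}

It suffices to prove convergence in law of the integral of each continuous $\phi\ge0$ with compact support in $\mathcal R$. All points below lie in this support. Put $\gamma=\alpha^2/\beta<d/2$. Choose $s>0$, $\gamma'$ and $\delta$ such that
\[
\gamma(1+s)<\gamma'<(1-\delta)d/2
\]
and such that the pairs $W_z=(z,-T)$ are $\delta$-regular. We call $z,z'$ \emph{separated} if $S_{zz'}\ge N^{\delta-1}$. Define
\[
\rho_n(z):=\frac{\E\big[|\det[z-TU]|^{2\alpha}\,\big|\,\cF_n\big]}{\E|\det[z-TU]|^{2\alpha}},
\]
so that $\rho_0$ is the density in the theorem. By \eqref{apriori} and Theorem~\ref{ThmFH}, all moments of $\rho_n$ grow at most polynomially in $N$. For $n\ge N^\delta$, the complement of the event $\cA_n$ attached to the points under consideration can therefore be neglected in all expectations below.

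On $\cA_n$ we apply Theorem~\ref{ThmFH} to the reduced pairs and use Proposition~\ref{PropFlow}(i). For $n\ge N^\delta$ this gives
\begin{align}
\rho_n(z)&=(1+o(1))\Big(\frac{M(W_{z,n})}{M(W_z)}\Big)^\alpha D_{zz}(n/N)^{\alpha(\alpha-1)/\beta},\label{G1}\\
\E[\rho_0(z)\rho_0(z')|\cF_n]&=(1+o(1))\,\rho_n(z)\rho_n(z')\Big(\frac{D_{zz'}(n/N)}{S_{zz'}}\Big)^{2\gamma},\label{G2}
\end{align}
where \eqref{G2} holds uniformly for separated points with $n/N\le5S_{zz'}$. From \eqref{G1} and Proposition~\ref{PropFlow}(ii) we get, for any fixed $q\ge0$ and fixed $z\ne z'$,
\begin{equation}\label{G3}
\E\rho_n(z)^{1+q}\le C\Big(\frac N{n+1}\Big)^{\gamma q(1+q)},\qquad
\E\rho_n(z)^{1+q}\rho_n(z')\le C_{z,z'}\Big(\frac N{n+1}\Big)^{\gamma q(1+q)} .
\end{equation}
The first bound is uniform over all regular pairs. It also holds for $n=0$, directly by Theorem~\ref{ThmFH}.

\emph{Macroscopic scales.} Let $n=\lceil\eta N\rceil$ with $\eta>0$ fixed, and put $\mathcal K_\eta(z,z')=-\frac2\beta\log\lim_ND_{zz'}(\eta)$. This kernel is smooth, it vanishes for $\eta=1$, and it tends to \eqref{cov} as $\eta\to0$. For $\eta'<\eta$ the difference $\mathcal K_{\eta'}-\mathcal K_\eta$ is positive semi-definite. Indeed, by \eqref{ED} it is a limit of positive combinations of the kernels $\Tr Y_{zz',i}=2\Re\tau(K_{z,i}K_{z',i}^\dagger)$.

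Hence there are continuous Gaussian fields $\psi_\eta$, for $\eta=4^{-l}$, with covariances $\mathcal K_\eta$ and independent increments. They converge to a field $\psi$ with covariance \eqref{cov}. We use the following result \cite{Ber}. If a Gaussian field has covariance $-\lambda\log|z-z'|$ plus a smooth function, with $\lambda<2d$, then the normalised exponentials of its mollifications converge in $L^1$ to its chaos measure. For $\alpha\psi$ we have $\lambda=4\gamma<2d$, and we call the limit $\mu$. Taking conditional expectations in this limit shows that
\[
\mu_\eta(\phi):=\int\phi(z)\,e^{\alpha\psi_\eta(z)-\frac{\alpha^2}2\mathcal K_\eta(z,z)}d^dz=\E[\mu(\phi)\,|\,\psi_{\eta'},\ \eta'\ge\eta].
\]
Thus $\mu_\eta(\phi)\to\mu(\phi)$ as $\eta\to0$, by martingale convergence.

By Proposition~\ref{PropFlow}(ii), the joint Laplace transform of $\log(M(W_{z,n})/M(W_z))$ at finitely many distinct points converges, for all positive arguments, to that of $\psi_\eta(z)-\frac12\mathcal K_\eta(z,z)$. This implies convergence in law. By \eqref{G1}, the finite-dimensional distributions of $\rho_n$ converge to those of the density of $\mu_\eta$. Moreover $\E\rho_n^2\le C_\eta$ by \eqref{G3}. So $\int\phi\rho_n$ is approximated in $L^2$, uniformly in $N$, by an average over finitely many independent uniform points. It follows that $\int\phi\rho_n\to\mu_\eta(\phi)$ in law.

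\emph{Small scales.} Let $n_l=\lceil4^{-l}N\rceil$ for $l\le L$, where $L$ is the largest integer with $4^{-L}N\ge N^\delta$, and let $n_{L+1}=0$. It remains to show that
\begin{equation}\label{goal}
\lim_{l\to\infty}\limsup_{N\to\infty}\E\Big|\int\phi\,(\rho_0-\rho_{n_l})\Big|=0 .
\end{equation}
Put $H_l=(N/(n_l+1))^{\gamma'}$. For fixed $l_0<l_1$ and $n=n_{l_1}$ define
\[
\bar\rho=\rho_0\prod_{l=l_0}^{L+1}1_{\{\rho_{n_l}\le H_l\}},\qquad
\bar\rho_n=\E[\bar\rho\,|\cF_n],\qquad
\hat\rho=\rho_n\prod_{l=l_0}^{l_1}1_{\{\rho_{n_l}\le H_l\}} .
\]
By \eqref{G3} with $q=s$,
\begin{equation}\label{trunc}
\E|\rho_0-\bar\rho|=\E|\rho_n-\bar\rho_n|\le\sum_{l\ge l_0}H_l^{-s}\,\E\rho_{n_l}^{1+s}\le Ce^{-cl_0}.
\end{equation}
The second moment of $\int\phi(\bar\rho-\bar\rho_n)$ is the integral of $\phi(z)\phi(z')\,\mathcal C(z,z')$, where
\[
\mathcal C(z,z'):=\E\bar\rho(z)\bar\rho(z')-\E\bar\rho_n(z)\bar\rho_n(z') .
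\]
We always have $\mathcal C\le H_{L+1}=N^{\gamma'}$. By \eqref{ringS}, the non-separated points thus contribute at most $CN^{\gamma'-(1-\delta)d/2}\to0$. For separated points, let $l\ge l_0$ be minimal with $4^{-l}\le4S_{zz'}$. Then $l\le L$, and \eqref{G2} gives
\[
\mathcal C(z,z')\le\E\big[\rho_0(z)\rho_0(z');\,\rho_{n_l}(z)\le H_l\big]\le CH_l\le C_{l_0}|z-z'|^{-2\gamma'} .
\]
This bound is integrable, and independent of $N$ and $l_1$.

Now fix $z\ne z'$. By \eqref{G2}, and \eqref{G3} with $q=0$,
\[
\E\bar\rho(z)\bar\rho(z')\le\E\hat\rho(z)\hat\rho(z')+C_{z,z'}4^{-l_1}+o(1).
\]
The first bound in \eqref{G3}, applied to the reduced pair of size $n$, shows that on $\cA_n$
\[
0\le\hat\rho-\bar\rho_n\le\sum_{l>l_1}H_l^{-s}\,\E[\rho_{n_l}^{1+s}|\cF_n]\le CH_{l_1}^{-s}\rho_n^{1+s}.
\]
The second bound in \eqref{G3} then gives $\E\hat\rho(z)\hat\rho(z')\le\E\bar\rho_n(z)\bar\rho_n(z')+C_{z,z'}e^{-cl_1}+o(1)$. Thus $\limsup_{l_1}\limsup_N\mathcal C(z,z')\le0$. By the reverse Fatou lemma, the second moment tends to zero in this double limit. Together with \eqref{trunc} and $l_0\to\infty$, this proves \eqref{goal} and the theorem.\qed

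%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Open Questions}\label{concl}

We have shown that the Fisher--Hartwig structure persists in the bulk when each singularity carries its own external matrices, for positive exponents and for all three classical compact groups. A single factor enters only through the maximum of the polynomial $w$ and the curvature of $\log w$ there. Two factors interact through a $2\times2$ determinant. The class of integrals is closed under conditioning on a column, and this is what allowed us to deduce multiplicative chaos from the moment formula.

Several cases remain open. The compactness argument gives no rate of convergence, and it does not cover negative or complex exponents. The edges $u\to0,1$, merging singularities with $S_{jk}$ of order $1/N$, and the limit $\kappa\to0$ towards the classical Toeplitz case are excluded by our assumptions, and we expect transitional behaviour there. Complex external matrices for the orthogonal and symplectic group, and hence non-real $z$, would require a larger Riccati system. Finally, it would be interesting to apply the method to the two-matrix integrals of \cite{AAW} and to their extensions to more group elements.

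\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Orthogonality of Almost Null Vectors}\label{appA}

In this appendix all pairs have size $N$ and are $\delta$-regular and normalised. The \emph{dual} of $W=(aV_1,bV_2)$ is $W^\vee=(bV_1,aV_2)$. It is regular and normalised, with $u^\vee=1-u$ and $\kappa^\vee=\kappa$. With $J=\diag(1_N,-1_N)$ we have $W^\vee JW^\dagger=0$. Every $\xi\in\F^{2N}$ can be written uniquely as
\begin{equation}\label{coord}
\xi=\Lambda_uW^\dagger s+JW^{\vee\dagger}t,\qquad s=W\xi .
\end{equation}
Up to $V_1$ and $V_2$, this change of variables consists of the blocks $\left(\begin{smallmatrix}(1-u)a_i&b_i\\ub_i&-a_i\end{smallmatrix}\right)$, which have determinant $-1$. So it preserves Lebesgue measure, and it is bounded with bounded inverse.

Put $r=N^{-1/15}$. If both halves of $\xi$ have norm $1+O(r)$ and $\|s\|=O(r)$, then $\|t\|=1+O(r)$, because $W^\vee\Lambda_{1-u}W^{\vee\dagger}=1$. A unit vector $x$ is called \emph{almost null} for $W$ if $\|Xx\|\le r^3$. We write $t(x)$ for the $t$-coordinate of $(x,Ux)$.

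\begin{lemma}\label{LemReg}
With overwhelming probability, $\det[X^\dagger X+r^2]\le e^{5Nr}$.
\end{lemma}
\begin{proof}
By Cauchy--Binet, the determinant is $\sum_lr^{2l}\sum|\det X_{II'}|^2$, where $I,I'$ run over index sets of size $N-l$. Up to modulus, the minor $\det X_{II'}$ is the determinant attached to the pair obtained from $W$ by replacing the rows outside $I$ with the unit rows of $(1_N,0)$ indexed by the complement of $I'$. By Fischer's inequality, the polynomial $w$ of this pair is at most the principal $I$-minor of $W\Lambda_vW^\dagger$. The latter matrix has trace $N$, so this minor is at most $(N/(N-l))^{N-l}\le e^l$. By \eqref{Mdef},
\[
\E\det[X^\dagger X+r^2]\le(N+1)\sum_l\binom Nl^2(er^2)^l\le(N+1)e^{4Nr},
\]
and Markov's inequality applies.
\end{proof}

\begin{lemma}[Volume Bound]\label{LemVol}
Let $q\in\{1,2\}$ and let $W_1,\dots,W_q$ be pairs. Let $g$ be a positive $q\times q$ matrix with unit diagonal and $\det g\ge c$, and let $\cB\subseteq(\F^N)^q$ be closed. Consider the event that the bound of Lemma~\ref{LemReg} holds for each $W_j$, and that there are almost null vectors $x_j$ for $W_j$ with Gram matrix within $r$ of $g$ and $(t_j(x_j))_j\in\cB$. Its probability is at most
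\[
e^{CNr}(\det g)^{-\beta N/2}\,\varsigma(\cB^{Cr}).
\]
Here $\varsigma$ is the uniform probability measure on the product of $q$ unit spheres, and $\cB^{Cr}$ is the $Cr$-neighbourhood of $\cB$.
\end{lemma}
\begin{proof}
Let $\varphi(s)=(\beta N/2\pi r^4)^{\beta N/2}\exp(-\beta N\|s\|^2/2r^4)$, a probability density on $\F^N$. Define
\[
\mathcal I(U)=\int\prod_{j=1}^q\varphi(X_jx_j)\,dx ,
\]
where we integrate over all $x=(x_1,\dots,x_q)\in\F^{N\times q}$ with $\|x^\dagger x-g\|\le Cr$, $\|X_jx_j\|\le Cr$ and $(t_j(x_j))_j\in\cB^{Cr}$.

On the event in question, this domain contains the product of the balls of radius $2r$ around the almost null vectors. If $x^0$ is one of them, symmetrising in $f\to-f$ gives
\begin{align*}
\int_{\|f\|\le2r}\varphi(X(x^0+f))\,df
&\ge e^{-\beta Nr^2/2}\int_{\|f\|\le2r}\varphi(Xf)\,e^{-\beta N\|f\|^2/2r^2}df\\
&\ge\tfrac34\,e^{-\beta Nr^2/2}\det[X^\dagger X+r^2]^{-\beta/2}.
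\end{align*}
The last step is Markov's inequality, since $\|f\|^2$ has mean at most $r^2$ under the normalised Gaussian weight. Hence $\mathcal I(U)\ge e^{-CNr}$ on the event.

We next bound $\E\mathcal I$. Fix $x$ and let $g_x=x^\dagger x$. Let $F$ be an independent $N\times q$ Gaussian matrix with entries of variance $1/N$. Then $y=Ux\,g_x^{-1/2}(F^\dagger F)^{1/2}g_x^{1/2}$ has the law of $Fg_x^{1/2}$. With probability at least $1/2$ we have $\|F^\dagger F-1\|\le r^4$, and then $\|y-Ux\|\le Cr^4$. In this case, replacing $Ux$ by $y$ changes $\varphi$ by a factor of at most $e^{CNr}$ on the domain, and changes the domain only through the value of $C$. At such points the Gaussian density of $y$ is at most
\[
e^{CNr}(\beta N/2\pi e)^{\beta Nq/2}(\det g)^{-\beta N/2}.
\]
We now integrate over the vectors $(x_j,y_j)$ in the coordinates \eqref{coord}. The integrals of $\varphi(s_j)$ are at most one. The variables $t_j$ have norm $1+O(r)$, and $(t_j)_j\in\cB^{Cr}$. The unit ball of $\F^N$ has volume at most $(2\pi e/\beta N)^{\beta N/2}$, so the $t_j$ range over a set of volume at most $e^{CNr}(2\pi e/\beta N)^{\beta Nq/2}\varsigma(\cB^{Cr})$. Thus $\E\mathcal I\le e^{CNr}(\det g)^{-\beta N/2}\varsigma(\cB^{Cr})$, and Markov's inequality completes the proof.
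\end{proof}

\begin{lemma}[Overlap Bound]\label{LemOver}
Let $H=\frac12W_2^\vee W_1^{\vee\dagger}$, and suppose that $\tau(H^\dagger H)\le1-c_0$ for a fixed $c_0>0$. With overwhelming probability, all almost null vectors $x_1$ of $W_1$ and $x_2$ of $W_2$ satisfy $|x_2^\dagger x_1|\le r^{1/3}$.
\end{lemma}
\begin{proof}
Let $\xi_j=(x_j,Ux_j)$ and $t_j=t_j(x_j)$. By \eqref{coord},
\[
x_2^\dagger x_1=\tfrac12\xi_2^\dagger\xi_1=t_2^\dagger Ht_1+O(r).
\]
First apply Lemma~\ref{LemVol} with $q=1$ and $\cB=\{\|Ht\|^2\ge1-c_0/2\}$. Since $\|H\|\le C$, concentration on the sphere gives $\varsigma(\cB^{Cr})\le e^{-cN}$. So with overwhelming probability, every almost null $x_1$ has $\|Ht_1\|^2\le1-c_0/2$. Then $|x_2^\dagger x_1|^2\le1-c_0/3$.

Cover $\{\theta\in\F:\ r^{2/3}\le|\theta|^2\le1-c_0/3\}$ by $O(r^{-\beta})$ balls of radius $r$ with centres in this set. For a centre $\theta$, apply Lemma~\ref{LemVol} with $q=2$, $g_{21}=\theta$ and
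\[
\cB=\big\{\|Ht_1\|^2\le1-c_0/2,\ \ |t_2^\dagger Ht_1|\ge|\theta|-Cr\big\}.
\]
For unit vectors in $\cB^{Cr}$, the component of $t_2$ along $Ht_1$ has squared modulus at least $(1+c_0/3)|\theta|^2$. Under $\varsigma$ this squared modulus has the law $\mathrm{Beta}(\frac\beta2,\frac{\beta(N-1)}2)$, which exceeds $\lambda$ with probability at most $2N(1-\lambda)_+^{\beta(N-1)/2}$. The probability attached to $\theta$ is therefore at most
\[
e^{CNr}\left(\frac{(1-(1+c_0/3)|\theta|^2)_+}{1-|\theta|^2}\right)^{\beta(N-1)/2}\le e^{CNr-cNr^{2/3}} .
\]
A union bound over the centres finishes the proof.
\end{proof}

\begin{proposition}[Splitting of the Resolvents]\label{PropRes}
Suppose that $Y_{jk}\to0$ for $j\ne k$. With overwhelming probability the following holds. If all $X_j$ are invertible, the matrices $R_j=X_j^{-1}B_jU$ have a decomposition \eqref{split}, depending only on $U$, in which the isometries $L_1,\hat L_1,\dots,L_m,\hat L_m$ have mutually orthogonal ranges.
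\end{proposition}
\begin{proof}
We first check that Lemma~\ref{LemOver} applies to any two of the $2m$ pairs $W_j,W_j^\vee$. For normalised pairs,
\[
\tfrac1{4N}\|W_kW_j^\dagger\|_2^2=\tfrac1{4N}\Tr[\Omega_j\Omega_k]=\tfrac12+\tfrac14\big(\text{sum of the entries of }Y_{jk}\big).
\]
Duality preserves $K$ and multiplies $P-1$ and $Q-1$ by bounded scalars. So for $j\ne k$ this quantity tends to $1/2$, whichever of the two pairs are dualised. For a pair and its own dual we have $W^\vee W^\dagger=2ab$, and the quantity equals $\tau(a^2b^2)=1-\chi\le1-c$.

Keep the singular values of $R_j$ that exceed $N^{1/4}$, and write this part of the singular value decomposition as $L_j\Xi_j\hat L_j^\dagger$. The remainder has Hilbert--Schmidt norm at most $N^{3/4}$. We drop the index $j$ for a moment.

A unit vector in the range of $L$ is $x=Rf$ with $\|f\|\le N^{-1/4}$. Then $Xx=BUf$, so $x$ is almost null for $W$. A unit vector in the range of $\hat L$ is $x=R^\dagger f$ with $\|f\|\le N^{-1/4}$. With $\ell=(X^\dagger)^{-1}f$ we have $Ux=B^\dagger\ell$ and $f-x=A^\dagger\ell$. Thus $(x-f,Ux)=-JW^\dagger\ell$ lies in the kernel of $W^\vee$, and $x$ is almost null for $W^\vee$.

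By Lemma~\ref{LemOver}, the matrix $\mathbf L=(L_1,\hat L_1,\dots,L_m,\hat L_m)$ satisfies $\|\mathbf L^\dagger\mathbf L-1\|\le2mN^{-1/45}$. Replacing it by $\mathbf L(\mathbf L^\dagger\mathbf L)^{-1/2}$ makes the ranges exactly orthogonal. This changes $L_j\Xi_j\hat L_j^\dagger$ by at most $CN^{-1/45}\|R_j\|_2$ in Hilbert--Schmidt norm, which proves \eqref{split}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Determinant of a Truncation}\label{appB}

The following computation is classical, see \cite{Neretin,SSD} for such products of Gamma functions. We include it because it fixes the constant in Theorem~\ref{ThmFH}.

\begin{lemma}[Truncated Haar Matrices]\label{LemTrunc}
Let $B$ be an orthogonal projection of rank $l$ and $A=1-B$, where $l/N$ converges to a point of $(0,1)$. Then $u=l/N$ and $\kappa=1/(u(1-u))$, and \eqref{main} holds with $m=1$.
\end{lemma}
\begin{proof}
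Here $w(v)=(1-v)^{N-l}v^l$, which gives $u$ and $\kappa$. Apply \eqref{detred} with $x$ in the range of $B$. Then $\|\xi\|^2=\|By\|^2$ has the law $\mathrm{Beta}(\frac{\beta l}2,\frac{\beta(N-l)}2)$. Apart from the factor $\|\xi\|$ and changes of bases, the reduced pair is of the same type, with parameters $(N-1,l-1)$. Iterating and multiplying the moments, we obtain
\[
Z_N^{\rm FH}=\frac{\pi_l\,\pi_{N-l}}{\pi_N},\qquad
\pi_n:=\prod_{i=1}^n\frac{\Gamma(\beta i/2+\alpha)}{(\beta/2)^\alpha\,\Gamma(\beta i/2)} .
\]
The $i$-th factor of $\pi_n$ is $i^\alpha\big(1+\frac{\alpha(\alpha-1)}{\beta i}+O(i^{-2})\big)$. Hence, for some constant $g$,
\[
\pi_n\sim g\,(n/e)^{n\alpha}\,n^{\frac\alpha2+\frac{\alpha(\alpha-1)}\beta},
\]
which gives \eqref{main} with the constant $g$. To identify it, we use the expansion of the Barnes function in the form
\[
\prod_{i=1}^q\frac{\Gamma(i+c+\lambda)}{\Gamma(i+c)}\sim\frac{G(1+c)}{G(1+c+\lambda)}\,(2\pi)^{\lambda/2}(q/e)^{q\lambda}\,q^{\lambda^2/2+c\lambda}.
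\]
For $\beta=2$ take $q=n$, $c=0$ and $\lambda=\alpha$. For $\beta=1$ and $n=2q$, the even and odd indices give two such products, with $\lambda=\alpha$ and $c=0,-\frac12$. For $\beta=4$ the duplication formula gives two products with $q=n$, $\lambda=\alpha/2$ and $c=0,\frac12$. In each case $g=g_\beta(\alpha)$ as defined in \eqref{gdef}.
\end{proof}

\end{document}
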